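# Minimax rates for density estimation with conditionally heteroscedastic non-Gaussian measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable $X$ is measured twice, with errors $\sigma(X)U_1$ and $\sigma(X)U_2$. The common law of $U_1$ and $U_2$ is known and the function $\sigma$ is not. When the density $f_X$ has Sobolev smoothness $m$ on a compact interval and $\sigma$ is bounded, Delaigle, Meister and Zhang obtained the squared $L_2$ rate $(\log n/\log\log n)^{-2m}$ for Gaussian errors. We attain this rate, over the same class, for every error density with stretched-exponential tails, symmetric or not. Over that class we also determine polynomial minimax rates. For symmetric gamma errors of order $\beta>1/2$, including Laplace errors, the rate is $n^{-2m/(2m+2\beta+1)}$, as if $\sigma$ were a known constant. For uniform errors it is $n^{-2m/(2m+5)}$, strictly slower than with a known constant $\sigma$. If $\sigma$ is bounded away from zero, the minimax rate for beta-type errors with endpoint orders $\beta_1,\beta_2>1/4$ is the one above with $\beta=\beta_1+\beta_2$. If in addition $\sigma^2f_X$ is as smooth as $f_X$, we attain the classical rate for all ordinary smooth errors that satisfy a derivative condition, without moment assumptions.

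*MSC2020 subject classifications:* Primary 62G07; secondary 62C20

*Keywords:* Deconvolution; Laplace errors; minimax convergence rates; replicated measurements; Volterra equations

## 1. Introduction

In the classical measurement error problem one observes $W=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a known distribution, and the density $f_X$ is estimated by Fourier inversion [3, 16]. The accuracy that can be reached is well understood [6, 7]. If $f_X$ has $m$ derivatives and the characteristic function of $\varepsilon$ decays like $|t|^{-\beta}$, the optimal mean integrated squared error (MISE) is of order

$$
r_n(\beta)=n^{-2m/(2m+2\beta+1)}. \tag{1.1}
$$

For Gaussian errors it is logarithmic.

Often the size of the error changes with the quantity being measured. A model for this situation is

$$
W_{i,j}=X_i+\sigma(X_i)U_{i,j},\qquad i=1,\dots,n,\quad j=1,2, \tag{1.2}
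$$

where $\sigma$ is unknown and the $U_{i,j}$ have a known density $f_U$. Bayesian procedures for models of this kind were developed in [15] and [14]. Identification under more general nonclassical errors is studied in [9], and errors with unequal distributions that are independent of $X$ are treated in [4].

The closest work to ours is that of Delaigle, Meister and Zhang [5]. For symmetric $f_U$, they recover the moments of $X$ by inverting a sequence of matrices, and insert them in a Legendre series. Their main result, Theorem 2, gives the optimal rate $(\log n/\log\log n)^{-2m}$ when $U$ is Gaussian, $f_X$ is supported on $[-1,1]$ and $\sigma$ is bounded. This rate had appeared for compactly supported densities and homoscedastic errors in [11]. For other errors, the risk bound in [5] involves inverse matrices whose size is not determined, and no rate is derived. We know of no minimax rate for (1.2) with a given non-Gaussian $f_U$.

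We first remove both normality and symmetry from the upper bound of [5], under a tail condition. We then show that, for several standard error distributions, the logarithmic rate can be replaced by an optimal polynomial one. The table lists the results.

| Error distribution | Condition on $\sigma$ | MISE | Proved optimal when |
|---|---|---|---|
| stretched-exponential tails | bounded | $(\log n/\log\log n)^{-2m}$ | (4.2) holds |
| symmetric gamma of order $\beta$ | bounded | $r_n(\beta)$ | $\beta>1/2$ |
| uniform on $[-1,1]$ | bounded | $r_n(2)$ | always |
| beta type, see (3.11) | bounded above and below | $r_n(\beta_1+\beta_2)$ | $\beta_1,\beta_2>1/4$ |
| ordinary smooth, see (5.1) | bounded above and below, $\sigma^2f_X$ smooth | $r_n(\beta)$ | $\beta>1/2$ and (5.2) holds |

The first three rows concern the parameter class of [5, Theorem 2].

We use two existing ideas. The first is to estimate a function of a normal mean without bias when the variance is unknown [17], which was applied to deconvolution in [10]. The second is to estimate a mixing density by a Legendre series built from unbiased estimators of monomials [12, 5]. Our main task is to construct suitable statistics for non-Gaussian errors and to bound their size.

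Section 2 fixes the setting and Section 3 constructs the estimators. Their rates are stated in Section 4, and Section 5 deals with smooth variance functions. All proofs are in the Appendix.

## 2. Model and challenges

In (1.2), the $X_i\sim f_X$ and $U_{i,j}\sim f_U$ are all independent. Let $\phi_U$ be the characteristic function of $U$. We write $g^{\rm ft}(t)=\int e^{itx}g(x)\,dx$, and $\|\cdot\|$ for the norm of $L_2([-1,1])$. The letter $C$ denotes finite positive constants that depend only on $f_U$ and on the constants defining the parameter class.

Fix an integer $m\ge1$ and numbers $c>0$ and $0\le d_0<d$. Let $\mathcal F(c,m)$ be the set of densities supported in $[-1,1]$ that are $m$ times continuously differentiable on $(-1,1)$ and satisfy $\|f^{(m)}\|^2\le c$. Jumps at $\pm1$ are allowed. This set is bounded in the Sobolev space $H^m=H^m(-1,1)$. Put

$$
\mathcal P(d_0)=\{(f_X,\sigma): f_X\in\mathcal F(c,m),\ \sigma\text{ positive and measurable},\ d_0\le\sigma\le d\},
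$$

$$
\mathcal R_n(\mathcal P)=\inf_{\hat f}\ \sup_{(f_X,\sigma)\in\mathcal P}\mathbb E\|\hat f-f_X\|^2 .
$$

All our lower bounds use infinitely differentiable $\sigma$. The results for $\mathcal P(0)$ therefore hold whether or not $\sigma$ is required to be smooth, as it is, without quantitative bounds, in [5].

For a generic individual, set

$$
\overline W=\frac{W_1+W_2}2,\quad \Delta=\frac{W_1-W_2}2,\quad V=\frac{U_1+U_2}2,\quad D=\frac{U_1-U_2}2 .
$$

Let $\mathbb E_{x,s}$ denote expectation when $W_j=x+sU_j$, and let $k_{x,s}$ be the corresponding density of $(W_1,W_2)$.

The class $\mathcal P(d_0)$ puts no limit on the oscillation of $\sigma$, so we cannot estimate $\sigma$ first and plug it in. We look instead for statistics whose mean under $\mathbb E_{x,s}$ is a prescribed function of $x$, whatever the value of $s$. For Gaussian errors, $e^{it\overline W}\cosh(t\Delta)$ has mean $e^{itx}$; compare [17, 10]. This identity rests on the independence of $V$ and $D$, which fails for all other error densities.

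## 3. Methodology for estimating $f_X$

### 3.1. A series estimator for general errors

Suppose that $U$ has all moments. Put $\lambda_0=1$ and define $\lambda_1,\lambda_2,\dots$ successively by

$$
\sum_{j=0}^r\binom rj\lambda_j\,\mathbb E(V^{r-j}|D|^j)=0,\qquad r\ge1. \tag{3.1}
$$

The coefficient of $\lambda_r$ is $\mathbb E|D|^r>0$. Using $|D|$ in place of $D$ is what makes the equations of odd order solvable without symmetry. Let

$$
Y_\ell=\sum_{j=0}^\ell\binom\ell j\lambda_j\overline W^{\,\ell-j}|\Delta|^j ,
$$

and let $\overline Y_\ell$ be its average over the $n$ individuals. With $\varphi_k(x)=\sum_{\ell\le k}a_{k,\ell}x^\ell$ the orthonormal Legendre polynomials, define

$$
\hat f_X=\sum_{k=0}^K\Big(\sum_{\ell=0}^ka_{k,\ell}\overline Y_\ell\Big)\varphi_k . \tag{3.2}
$$

### 3.2. A minimum distance estimator

To reach polynomial rates we replace monomials by exponentials. Suppose that, for some $\gamma>0$ and every $T\ge1$, we have statistics $\psi_t=\psi_t(W_1,W_2)$, $|t|\le T$, such that

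$$
|\mathbb E_{x,s}\psi_t-e^{itx}|\le CT^{-m-1/2},\qquad \mathbb E_{x,s}|\psi_t|^2\le CT^{2\gamma} \tag{3.3}
$$

for all $|x|\le1$ and all positive $s\in[d_0,d]$. Let $\overline\psi(t)$ be the sample average of $\psi_t$, and put $\|g\|_T^2=\int_{-T}^T|g|^2$. Take $T=n^{1/(2m+2\gamma+1)}$. We define $\tilde f_X$ as the first element of a fixed $L_2$-dense sequence in $\mathcal F(c,m)$ for which

$$
\|\overline\psi-\tilde f_X^{\rm ft}\|_T\le\inf_{f\in\mathcal F(c,m)}\|\overline\psi-f^{\rm ft}\|_T+n^{-1}. \tag{3.4}
$$

Unlike truncated Fourier inversion, this estimator does not lose accuracy when $f_X$ jumps at $\pm1$.

### 3.3. Symmetric gamma errors

Assume that

$$
\phi_U(t)=(1+t^2)^{-\kappa},\qquad \beta=2\kappa>0. \tag{3.5}
$$

The Laplace distribution has $\beta=2$. Let $Z$ have density proportional to $(1-z^2)^{\kappa-1}$ on $(-1,1)$. Its characteristic function is the normalised Bessel function

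$$
\mathcal J(y)=\Gamma(\kappa+\tfrac12)(2/y)^{\kappa-1/2}J_{\kappa-1/2}(y).
$$

Lemma 2 below shows that $(V,D)$ is distributed as $(RZ_1,RZ_2)$, where $Z_1,Z_2$ are copies of $Z$, $R>0$, and the three variables are independent. So $V$ and $D$ are independent given a common scale. For an even function $g$, put $(\mathcal Ag)(y)=\mathbb Eg(yZ)$ and

$$
\psi_t=e^{it\overline W}g(t\Delta). \tag{3.6}
$$

Then

$$
\mathbb E_{x,s}\psi_t=e^{itx}\,\mathbb E\{\mathcal J(\tau R)(\mathcal Ag)(\tau R)\},\qquad \tau=|t|s. \tag{3.7}
$$

We would like to take $\mathcal Ag=1/\mathcal J$, but $\mathcal J$ has positive zeros $y_1<y_2<\cdots$. Zeros of a characteristic function are a familiar obstacle in deconvolution; see [8, 1]. Here we can exploit the averaging over $R$. We modify the numerator near each zero by a function with many vanishing moments, which that averaging almost annihilates.

Let $N=\lfloor\kappa\rfloor+1$, $T_0=T^{\kappa/(\kappa+N+1)}$ and $\epsilon_k=\min(1,k/T_0)$. Fix an integer $L\ge(m+\frac12)(\kappa+N+1)/\kappa$. For a small constant $r_0>0$, choose $\omega\in C_c^\infty(-r_0,r_0)$ with $\omega(0)=1$ and $\int u^\ell\omega(u)\,du=0$ for $0\le \ell<L$. Set

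$$
Q(y)=1-\sum_{k\ge1}\omega\Big(\frac{|y|-y_k}{\epsilon_k}\Big),\qquad H=Q/\mathcal J. \tag{3.8}
$$

We solve $\mathcal Ag=H$ by a classical inversion formula of Abel type (see [13]):

$$
g(y)=\frac{2\sqrt\pi}{\Gamma(\kappa+\frac12)\Gamma(N-\kappa)}\int_0^1v^{2\kappa}(1-v^2)^{N-\kappa-1}(\mathcal LH)(yv)\,dv, \tag{3.9}
$$

where

$$
\mathcal L=\prod_{\ell=0}^{N-1}\Big(\frac y2\frac{d}{dy}+\ell+\frac12\Big). \tag{3.10}
$$

### 3.4. Bounded errors

We say that the errors are of beta type if

$$
f_U(u)=(u-a)^{\beta_1-1}(b-u)^{\beta_2-1}g_U(u)\,1\{a<u<b\}, \tag{3.11}
$$

where $a<0<b$, $\beta_1,\beta_2>0$, and $g_U$ is positive and infinitely differentiable on $[a,b]$. Examples are the uniform, Epanechnikov, centred beta and truncated normal densities.

Given $(x,s)$, both replicates lie between $x+as$ and $x+bs$. In terms of these two endpoints, $\mathbb E_{x,s}\psi_t=e^{itx}$ is a two-dimensional Volterra equation. When $d_0>0$, we solve it exactly by a Neumann series in Appendix A.4. For $U$ uniform on $[-1,1]$, a solution valid for all $s>0$ is

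$$
\psi_t=e^{it\overline W}(1+t^2\Delta^2/2). \tag{3.12}
$$

## 4. Theoretical properties

We begin with the series estimator. Assume that, for some finite $A$ and $\alpha\ge0$,

$$
(\mathbb E|U|^r)^{1/r}\le Ar^\alpha\quad\text{for all }r\ge1. \tag{4.1}
$$

This holds as soon as $\mathbb E\exp(|U|^\eta)<\infty$ for some $\eta>0$.

**Lemma 1.** *Under (4.1), for $|x|\le1$, $0<s\le d$ and $\ell\ge1$, we have $\mathbb E_{x,s}Y_\ell=x^\ell$ and $\mathbb E_{x,s}Y_\ell^2\le(C\ell^{1+\alpha})^{2\ell}$.*

**Theorem 1.** *(a) Assume (4.1), and take $K=\lfloor c_0\log n/\log\log n\rfloor$ in (3.2), with $0<c_0<1/(2+2\alpha)$. Then*

$$
\sup_{\mathcal P(0)}\mathbb E\|\hat f_X-f_X\|^2=O\{(\log n/\log\log n)^{-2m}\}.
$$

*(b) This rate is minimax optimal if, in addition, $f_U$ is infinitely differentiable and, for some $0\le\rho<1$,*

$$
\int|f_U^{(r)}|\le C^{r+1}(r!)^\rho\quad\text{for all }r\ge0. \tag{4.2}
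$$

The Gaussian case gives the rate of [5, Theorem 2]. Condition (4.2) holds with $\rho=1/2$ whenever $U$ is the sum of a nondegenerate normal variable and an independent variable. Both parts therefore apply to finite normal mixtures and to skew-normal errors.

The polynomial rates rest on the next two lemmas.

**Lemma 2.** *Assume (3.5). Let $G$ and $G'$ be gamma variables with unit scale and shapes $2\kappa$ and $\kappa+\frac12$. Let $Z_1,Z_2$ be copies of $Z$, with all four variables independent. If $R=(GG')^{1/2}$, then $(V,D)$ has the same law as $(RZ_1,RZ_2)$.*

**Lemma 3.** *If (3.3) holds, then the estimator (3.4) satisfies $\sup_{\mathcal P(d_0)}\mathbb E\|\tilde f_X-f_X\|^2=O\{r_n(\gamma)\}$.*

**Theorem 2.** *Assume (3.5).*

*(a) The statistics defined by (3.6) and (3.8)–(3.10) satisfy (3.3) with $\gamma=\beta$ and $d_0=0$. Hence $\tilde f_X$ attains the rate $r_n(\beta)$ over $\mathcal P(0)$.*

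*(b) If $\beta>1/2$, then*

$$
\mathcal R_n\{\mathcal P(0)\}\asymp n^{-2m/(2m+2\beta+1)},
$$

*and the lower bound holds even when $\sigma\equiv d$ is known.*

For these errors, an arbitrary bounded scale function does not slow the rate at all. Bounded errors behave differently.

**Theorem 3.** *(a) Assume (3.11) and $d_0>0$. There are statistics with $|\psi_t|\le C(1+|t|)^{\beta_1+\beta_2}$ and $\mathbb E_{x,s}\psi_t=e^{itx}$ for all $t$, $x$ and $s\in[d_0,d]$. Hence $\tilde f_X$ attains the rate $r_n(\beta_1+\beta_2)$ over $\mathcal P(d_0)$.*

*(b) If also $\beta_1,\beta_2>1/4$, then*

$$
\mathcal R_n\{\mathcal P(d_0)\}\asymp n^{-2m/(2m+2\beta_1+2\beta_2+1)}.
$$

*(c) If $U$ is uniform on $[-1,1]$, then $\mathcal R_n\{\mathcal P(0)\}\asymp n^{-2m/(2m+5)}$, whereas the rate $n^{-2m/(2m+3)}$ is attainable when $\sigma$ is a known constant.*

The sum of the two orders has a simple interpretation. One edge of the error density carries information on $X+a\sigma(X)$ and the other on $X+b\sigma(X)$. Both are needed, for the same individual, to eliminate $\sigma(X)$.

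**Remark 1.** The decay of $|\phi_U|$ does not determine the rate. Suppose that $U+1$ is standard exponential, so that $|\phi_U(t)|\asymp|t|^{-1}$ at infinity, and that $\sigma(x)=x+2$. Then the $W_j+2$ follow an exponential scale mixture, a type of model studied in [12]. We show in Appendix A.6 that no estimator converges faster than $(\log n)^{-2m}$ uniformly over $\mathcal F(c,m)$, even if this $\sigma$ is known.

## 5. Extension to smooth variance functions

A smoothness condition on $\sigma$ lets us treat a general class of ordinary smooth errors and estimate $\sigma^2$ as well. Let $\mathcal P_S(d_0)$ consist of the pairs in $\mathcal P(d_0)$ for which $h=\sigma^2f_X$ is $m$ times continuously differentiable on $(-1,1)$, with $\|h^{(m)}\|^2\le c$. This is the smoothness condition of [5, Theorem 3].

Assume that $\phi_U\in C^3(0,\infty)$ and that, for some $\beta>0$ and all large $t$,

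$$
|\phi_U(t)|\ge C^{-1}t^{-\beta},\qquad|\phi_U^{(k)}(t)|\le Ct^{-\beta-k},\quad k=0,\dots,3. \tag{5.1}
$$

Neither symmetry nor moments are required. Examples are the uncentred gamma laws, the symmetric gamma laws, their mixtures with a normal law, and the Linnik laws $\phi_U(t)=(1+|t|^\beta)^{-1}$ with $\beta<2$, which have infinite variance. For the lower bound we also assume that

$$
\begin{gathered}
f_U\text{ is positive and }C^\infty\text{ on }\mathbb R\setminus\{0\},\qquad \liminf_{u\to0}f_U(u)>0,\\
\sup_{|u|\ge1}|f_U^{(k)}(u)|/f_U(u)<\infty\ \text{ for all }k.
\end{gathered} \tag{5.2}
$$

**Theorem 4.** *(a) Assume (5.1) and $d_0>0$. There is an estimator $(\check f_X,\check\sigma)$ such that, with $\check h=\check\sigma^2\check f_X$,*

$$
\sup_{\mathcal P_S(d_0)}\mathbb E\big\{\|\check f_X-f_X\|^2+\|\check h-h\|^2+\|f_X(\check\sigma^2-\sigma^2)\|^2\big\}=O\{r_n(\beta)\}.
$$

*(b) If also $\beta>1/2$ and (5.2) holds, then $\mathcal R_n\{\mathcal P_S(d_0)\}\asymp r_n(\beta)$.*

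**Remark 2.** The estimator of Theorem 1 does not depend on $m$, $c$ or $d$. Those of Theorems 2–4 use the constants of the parameter class, and that of Theorem 4 relies on a nonconstructive approximation step. We do not study data-driven versions. Nor do we know whether Theorem 4(a) holds over $\mathcal P(d_0)$ for every law satisfying (5.1), even for the estimation of $f_X$ alone.

## Appendix A: Technical arguments

### A.1. Proofs of Lemma 1 and Theorem 1(a)

**Proof of Lemma 1.** Expanding $\overline W=x+sV$ and using (3.1),

$$
\mathbb E_{x,s}Y_\ell=\sum_{r=0}^\ell\binom\ell rx^{\ell-r}s^r\sum_{j=0}^r\binom rj\lambda_j\mathbb E(V^{r-j}|D|^j)=x^\ell .
$$

Write $|\cdot|_r$ for the $L_r$ norm of a random variable. Jensen's inequality gives $|U-\mathbb EU|_r\le2|D|_r$. Hence $|V|_r\le|U|_r\le\vartheta|D|_r$, where $\vartheta=2+|\mathbb EU|/\mathbb E|D|$. By Hölder's inequality, $|\mathbb E(V^{r-j}|D|^j)|\le\vartheta^{r-j}\mathbb E|D|^r$, so (3.1) yields

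$$
\frac{|\lambda_r|}{r!}\le\sum_{j<r}\frac{|\lambda_j|}{j!}\,\frac{\vartheta^{r-j}}{(r-j)!}.
$$

Since $e^{1/2}-1<1$, induction gives $|\lambda_r|\le(2\vartheta)^rr!$. Thus $|Y_\ell|\le\ell!\,(|\overline W|+2\vartheta|\Delta|)^\ell$, and (4.1) with $r=2\ell$ completes the proof. $\square$

**Proof of Theorem 1(a).** By Lemma 1, $\mathbb E\hat f_X$ is the orthogonal projection of $f_X$ on polynomials of degree at most $K$. Its distance from $f_X$ is at most $CK^{-m}\|f_X\|_{H^m}$ [2]. The three-term recurrence for Legendre polynomials gives $\sum_\ell|a_{k,\ell}|\le3^k(k+\frac12)^{1/2}$. The integrated variance is therefore at most

$$
n^{-1}C^KK^{2(1+\alpha)K}=n^{-1+2(1+\alpha)c_0+o(1)},
$$

which is $o(K^{-2m})$. $\square$

### A.2. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The variable $Z^2$ is beta$(\frac12,\kappa)$. So $G'Z^2$ is gamma with shape $\frac12$, and $\sqrt{G'}Z\sim N(0,\frac12)$. It follows that

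$$
\mathbb E\mathcal J(yR)=\mathbb Ee^{-Gy^2/4}=(1+y^2/4)^{-2\kappa}.
$$

Gegenbauer's product formula [19, §11.41] states that, for $\kappa>0$,

$$
\mathcal J(t)\mathcal J(u)=\mathbb E\mathcal J\{(t^2+u^2+2tuZ)^{1/2}\}.
$$

Put $A_\pm=1+(t\pm u)^2/4$ and $B=(1+Z)/2$, which is beta$(\kappa,\kappa)$. Then

$$
\mathbb Ee^{iR(tZ_1+uZ_2)}=\mathbb E\{BA_++(1-B)A_-\}^{-2\kappa}=(A_+A_-)^{-\kappa}.
$$

The last equality follows from the substitution $B'=BA_+/\{BA_++(1-B)A_-\}$ in the beta integral. The right side equals $\phi_U\{(t+u)/2\}\phi_U\{(t-u)/2\}=\mathbb Ee^{i(tV+uD)}$. $\square$

**Proof of Lemma 3.** We first show that, for $\delta\in H^m$ extended by zero and $T\ge1$,

$$
\|\delta\|^2\le\pi^{-1}\|\delta^{\rm ft}\|_T^2+CT^{-2m}\|\delta\|_{H^m}^2. \tag{A.1}
$$

Integration by parts gives $|t\delta^{\rm ft}(t)|\le2\|\delta\|_\infty+|(\delta')^{\rm ft}(t)|$, where $\delta'$ is the derivative on $(-1,1)$. Hence

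$$
\frac1{2\pi}\int_{|t|>T}|\delta^{\rm ft}|^2\le C\big(T^{-1}\|\delta\|_\infty^2+T^{-2}\|\delta'\|^2\big).
$$

We use the interpolation inequalities $\|\delta\|_\infty^2\le C\|\delta\|\|\delta\|_{H^1}$ and $\|\delta\|_{H^1}\le C\|\delta\|^{1-1/m}\|\delta\|_{H^m}^{1/m}$. With $\eta=T^{-m}\|\delta\|_{H^m}$, these and Young's inequality bound the right side by

$$
C\big(\|\delta\|^{2-1/m}\eta^{1/m}+\|\delta\|^{2-2/m}\eta^{2/m}\big)\le\|\delta\|^2/2+C\eta^2 .
$$

Plancherel's identity now gives (A.1).

By (3.4), $\|\tilde f_X^{\rm ft}-f_X^{\rm ft}\|_T\le2\|\overline\psi-f_X^{\rm ft}\|_T+n^{-1}$. By (3.3),

$$
\mathbb E\|\overline\psi-f_X^{\rm ft}\|_T^2\le C(T^{-2m}+T^{2\gamma+1}/n).
$$

Apply (A.1) to $\tilde f_X-f_X$, whose $H^m$ norm is bounded. $\square$

### A.3. Proof of Theorem 2(a)

All functions below are even, so we take $y\ge0$.

*Step 1: bounds on $H$.* We use two classical facts [19, Chapters 7 and 15]. The zeros $y_k$ are simple. As $y\to\infty$, the function $y^\kappa\mathcal J(y)$ differs by $O(1/y)$ from a nonzero multiple of $\cos(y-\kappa\pi/2)$, and the same holds after any number of differentiations.

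Consequently $y_k\asymp k$. For $r_0$ small enough, the intervals $I_k=[y_k-r_0,y_k+r_0]$ are disjoint subsets of $(0,\infty)$, and $|(y^\kappa\mathcal J)'|$ is bounded away from zero on their union.

Outside the $I_k$, we have $Q=1$, $|\mathcal J(y)|\ge C^{-1}(1+y)^{-\kappa}$, and each derivative of $\mathcal J$ is $O\{(1+y)^{-\kappa}\}$. On $I_k$, we cancel the common zero by applying

$$
\frac{F(y)}{y-y_k}=\int_0^1F'\{y_k+v(y-y_k)\}\,dv
$$

to $F=Q$ and to $F=y^\kappa\mathcal J$. The $\ell$th derivative of the first quotient is $O(\epsilon_k^{-\ell-1})$. The second quotient is bounded away from zero and has bounded derivatives, uniformly in $k$. Thus $H$ is smooth and, for $0\le\ell\le N$,

$$
|H^{(\ell)}(y)|\le C(1+y)^\kappa\Big(1+\frac{T_0}{1+y}\Big)^{N+1}\le C(T+y)^\kappa. \tag{A.2}
$$

For the last inequality, treat $y\le T_0$ and $y>T_0$ separately and use $T_0^{\kappa+N+1}=T$.

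*Step 2: $\mathcal Ag=H$.* Let $(z)_k=\Gamma(z+k)/\Gamma(z)$. Evaluating a beta integral shows that the linear map $H\mapsto g$ in (3.9) multiplies $y^{2k}$ by $(\kappa+\frac12)_k/(\frac12)_k$. This factor is $1/\mathbb EZ^{2k}$, so the identity holds for even polynomials. It extends to our $H$ by approximation in $C^N$ on bounded intervals.

*Step 3: size of $g$.* The function $\mathcal LH$ is a linear combination of the $y^\ell H^{(\ell)}(y)$, $0\le\ell\le N$. Since $N-1\le\kappa$, (A.2) shows that the terms with $\ell<N$ contribute at most $C(T+y)^{2\kappa}$ to $|g(y)|$. So does the term $\ell=N$ when $y\le2$.

For $y>2$, that term is a constant times

$$
y^N\int_0^1w(v)H^{(N)}(yv)\,dv,\qquad w(v)=v^{2\kappa+N}(1-v^2)^{\mu-1},
$$

where $\mu=N-\kappa\in(0,1]$. The integral over $[1-1/y,1]$ is at most $Cy^{-\mu}(T+y)^\kappa$ in absolute value. On $[0,1-1/y]$, $w$ is increasing and bounded by $Cy^{1-\mu}$. One integration by parts gains a factor $1/y$ and gives the same bound there. As $N-\mu=\kappa$, we conclude that $|g(y)|\le C(T+y)^{2\kappa}$.

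Hence $|\psi_t|\le CT^\beta(1+|\Delta|)^\beta$ for $|t|\le T$. This proves the second part of (3.3).

*Step 4: bias.* By (3.7) and Step 2, $\mathbb E_{x,s}\psi_t=e^{itx}\mathbb EQ(\tau R)$. There is no bias when $\tau=0$, so let $\tau>0$.

The densities of $\log G$ and $\log G'$ are Schwartz functions, and therefore so is the density $p$ of $\log R$. The density of $\tau R$ is $p_\tau(y)=y^{-1}p(\log y-\log\tau)$. It satisfies $|p_\tau^{(L)}(y)|\le Cy^{-L-1}$, with $C$ independent of $\tau$. Expand $p_\tau$ around each $y_k$ and use the vanishing moments of $\omega$:

$$
|1-\mathbb EQ(\tau R)|\le\sum_k\Big|\int\omega\Big(\frac{y-y_k}{\epsilon_k}\Big)p_\tau(y)\,dy\Big|\le C\sum_k(\epsilon_k/k)^{L+1}\le CT_0^{-L}.
$$

By the choice of $L$, this is at most $CT^{-m-1/2}$. So (3.3) holds for all $0<s\le d$, and Lemma 3 applies. $\square$

### A.4. Upper bounds in Theorem 3

**Proof of part (a).** We use the classical reduction of an Abel equation to a Volterra equation of the second kind, in two variables.

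*Step 1: the equation.* Put $\xi=-(x+as)$ and $\eta=x+bs$, so that

$$
\xi+\eta=(b-a)s,\qquad x=-(b\xi+a\eta)/(b-a).
$$

Represent the data by $v=-\min(W_1,W_2)$ and $w=\max(W_1,W_2)$. Write $p=\xi-v$, $q=\eta-w$ and $y=v+w$, so that $s=(p+q+y)/(b-a)$. On $\{p,q,y>0\}$, the density of $(v,w)$ is

$$
2s^{-2}f_U(a+p/s)f_U(b-q/s)=p^{\beta_1-1}q^{\beta_2-1}B(p,q,y).
$$

By (3.11), $B$ is smooth and positive on $\{p,q\ge0,\ y>0\}$.

Let $l_0=(b-a)d_0$ and $l_1=(b-a)d$. Let $\mathcal E$ be the Banach space of bounded continuous functions on $\{v+w\le l_1\}$ that vanish when $v+w\le l_0/2$. For $\psi\in\mathcal E$, the mean $\mathbb E_{x,s}\psi$ equals

$$
(\mathcal T\psi)(\xi,\eta)=\int_{v<\xi}\int_{w<\eta}p^{\beta_1-1}q^{\beta_2-1}B(p,q,y)\psi(v,w)\,dw\,dv .
$$

Only a compact set of values of $(p,q,y)$, with $y\ge l_0/2$, enters this integral. Take a smooth $\chi$ equal to $0$ on $(-\infty,l_0/2]$ and to $1$ on $[l_0,\infty)$. It suffices to solve $\mathcal T\psi_t=F_t$, where $F_t(\xi,\eta)=\chi(\xi+\eta)e^{itx}$.

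*Step 2: inversion.* Let $N_j=\lfloor\beta_j\rfloor+1$ and $\mu_j=N_j-\beta_j\in(0,1]$. Define

$$
(\mathcal IF)(\xi,\eta)=\int_0^\infty\!\!\int_0^\infty p^{\mu_1-1}q^{\mu_2-1}F(\xi-p,\eta-q)\,dp\,dq,\qquad \mathcal D=\partial_\xi^{N_1}\partial_\eta^{N_2}\mathcal I .
$$

By Fubini's theorem, $\mathcal I\mathcal T$ has kernel $p^{N_1-1}q^{N_2-1}\tilde B(p,q,y)$, where

$$
\tilde B(p,q,y)=\int_{[0,1]^2}B(z_1p,z_2q,y)\prod_{j=1}^2z_j^{\beta_j-1}(1-z_j)^{\mu_j-1}\,dz
$$

is smooth and positive. The first $N_1-1$ derivatives in $\xi$ and $N_2-1$ derivatives in $\eta$ create no boundary terms. They give the smooth kernel

$$
S=\partial_p^{N_1-1}\partial_q^{N_2-1}(p^{N_1-1}q^{N_2-1}\tilde B),
$$

for which $S(0,0,y)>0$. One more derivative in each variable yields, with subscripts denoting partial derivatives,

$$
\begin{aligned}
(\mathcal D\mathcal T\psi)(\xi,\eta)={}&S(0,0,\xi+\eta)\psi(\xi,\eta)+\int_{v<\xi}S_p(\xi-v,0,v+\eta)\psi(v,\eta)\,dv\\
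&+\int_{w<\eta}S_q(0,\eta-w,\xi+w)\psi(\xi,w)\,dw\\
&+\int_{v<\xi}\int_{w<\eta}S_{pq}(p,q,y)\psi(v,w)\,dw\,dv .
\end{aligned}
$$

Give $\mathcal E$ the equivalent norm $\sup e^{-M(v+w)}|\psi(v,w)|$. The three integral operators then have norm $O(1/M)$. The multiplication operator has an inverse whose norm does not depend on $M$. For a fixed large $M$, a Neumann series shows that $\mathcal D\mathcal T$ has a bounded inverse on $\mathcal E$. Define

$$
\psi_t=(\mathcal D\mathcal T)^{-1}\mathcal DF_t .
$$

Then $\mathcal D(\mathcal T\psi_t-F_t)=0$. All the functions involved vanish when $\xi+\eta<l_0/2$, so repeated integration gives $\mathcal I(\mathcal T\psi_t-F_t)=0$. The operator $\mathcal I$ is injective on $\mathcal E$, because a further fractional integration turns it into an ordinary repeated integral. Hence $\mathcal T\psi_t=F_t$.

*Step 3: size of $\psi_t$.* Write $tx=t_1\xi+t_2\eta$, where $|t_1|\asymp|t_2|\asymp|t|$. Since $F_t$ is smooth, $\mathcal DF_t=\mathcal I\partial_\xi^{N_1}\partial_\eta^{N_2}F_t$. This is a finite sum of terms $\mathcal I\{\chi^{(k)}(\xi+\eta)e^{itx}\}$, with coefficients of order $(1+|t|)^{N_1+N_2}$.

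Put $E_j(p)=\int_0^pz^{\mu_j-1}e^{-it_jz}\,dz$. Splitting the integral at $1/|t_j|$ and integrating by parts shows that $|E_j(p)|\le C(1+|t|)^{-\mu_j}$ for $p\le l_1$. Integrating by parts in $p$ and $q$, each term above has modulus

$$
\Big|\int_0^\infty\!\!\int_0^\infty E_1(p)E_2(q)\chi^{(k+2)}(\xi+\eta-p-q)\,dp\,dq\Big|\le C(1+|t|)^{-\mu_1-\mu_2}.
$$

Thus $\sup|\psi_t|\le C\sup|\mathcal DF_t|\le C(1+|t|)^{\beta_1+\beta_2}$, and Lemma 3 applies. $\square$

**Upper bounds in part (c).** For uniform errors, $|D|$ has density $2(1-z)$ on $[0,1]$. Given $|D|=z$, $V$ is uniform on $[z-1,1-z]$. With $\tau=|t|s>0$, the statistic (3.12) therefore has mean

$$
e^{itx}\,\frac2{\tau^2}\int_0^\tau\sin(\tau-y)(1+y^2/2)\,dy=e^{itx}.
$$

Lemma 3 applies with $\gamma=2$ and $d_0=0$.

If $\sigma\equiv s$ is known, let $F(x)=\chi_1(x)e^{itx}$, where $\chi_1\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. The statistic $2s\sum_{k\ge0}F'\{W_1-(2k+1)s\}$ is bounded by $C(1+|t|)$, and its mean telescopes to $F(x)$. The proof of Lemma 3 then gives the rate $r_n(1)$. $\square$

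### A.5. Proof of Theorem 4(a)

With a smooth variance function, it is enough to make the bias a small fixed fraction of the distance between parameters. We need an approximation lemma.

**Lemma 4.** *Assume (5.1) and $d_0>0$.*

*(a) The functions $s\mapsto\phi_U(us)$, $u>0$, span a dense subspace of $C^2[d_0,d]$.*

*(b) The functions $(x,s)\mapsto e^{i(t_1+t_2)x}\phi_U(t_1s)\phi_U(t_2s)$, $t_1t_2\ne0$, span a dense subspace of $C^1([-1,1]\times[d_0,d])$.*

**Proof.** Let $\Phi$ be $\phi_U$ or $|\phi_U|^2$. Suppose that a compactly supported distribution $\varrho$ on $(0,\infty)$, of order at most two, annihilates $\Phi(u\,\cdot)$ for all $u>0$. We claim that $\varrho=0$.

Multiplicative convolution with a smooth approximate identity preserves the hypothesis, so we may assume that $\varrho$ is a smooth function. For $0<\operatorname{Re}\zeta<\beta$, Fubini's theorem gives

$$
\int_0^\infty u^{\zeta-1}\Phi(u)\,du\cdot\int s^{-\zeta}\varrho(s)\,ds=0 .
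$$

The first factor is analytic and not identically zero. The second is entire, so it vanishes identically, and $\varrho=0$. Part (a) follows by the Hahn–Banach theorem.

For (b), let a continuous linear functional $\nu$ annihilate the stated functions, and put $\varrho_k(g)=\nu\{x^kg(s)\}$. Suppose that $k$ is the smallest index with $\varrho_k\neq0$. For $u>0$, as $t\to0$,

$$
0=k!\,(it)^{-k}\,\nu\big[e^{itx}\phi_U(us)\phi_U\{(t-u)s\}\big]\longrightarrow\varrho_k\{|\phi_U(u\,\cdot)|^2\}.
$$

The claim gives $\varrho_k=0$, a contradiction. So $\nu$ annihilates all polynomials, and $\nu=0$. $\square$

We now use the variable $z=s^2\in I=[d_0^2,d^2]$. For two pairs $(f,\sigma)$ and $(f_*,\sigma_*)$ in $\mathcal P_S(d_0)$, with $h=\sigma^2f$ and $h_*=\sigma_*^2f_*$, put

$$
\mathfrak d=\|f-f_*\|+\|h-h_*\|,\qquad\Lambda(r)=\int_{-1}^1\big[r\{x,\sigma^2(x)\}f(x)-r\{x,\sigma_*^2(x)\}f_*(x)\big]\,dx .
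$$

We have

$$
f_*(\sigma^2-\sigma_*^2)=(h-h_*)-\sigma^2(f-f_*). \tag{A.3}
$$

Hence, if $|r|$ and the Lipschitz constant of $r$ in $z$ are at most $M$,

$$
\|r(\cdot,\sigma^2)f-r(\cdot,\sigma_*^2)f_*\|\le CM\mathfrak d. \tag{A.4}
$$

Given $\epsilon>0$, we construct statistics $\psi_{t,j}$, $j=0,1$, such that $|\psi_{t,j}|\le C_\epsilon(1+|t|)^\beta$ and

$$
\mathbb E_{x,s}\psi_{t,j}=e^{itx}z^j+r_{t,j}(x,z),\qquad\int_{\mathbb R}|\Lambda(r_{t,j})|^2\,dt\le C\epsilon^2\mathfrak d^2, \tag{A.5}
$$

where $C$ does not depend on $\epsilon$. Negative $t$ are handled by complex conjugation.

*High frequencies.* By (5.1), for large $t$ the functions $a_t(z)=\phi_U(t\sqrt z)/\phi_U(t)$ are bounded in $C^3(I)$ and bounded away from zero. The functions $z^j/a_t(z)$ therefore form a relatively compact subset of $C^2(I)$. Apply Lemma 4(a) to a finite net of this set. We obtain finitely many $u_l>0$ and measurable coefficients $c_{l,j}(t)$, taking finitely many values, such that

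$$
\Big\|a_t(z)\sum_lc_{l,j}(t)\phi_U(u_l\sqrt z)-z^j\Big\|_{C^2(I)}\le\epsilon/2 .
$$

Set

$$
\psi_{t,j}=\phi_U(t)^{-1}\sum_lc_{l,j}(t)\exp\{i(t-u_l)W_1+iu_lW_2\}.
$$

By (5.1), $\phi_U\{(t-u_l)\sqrt z\}/\phi_U(t)-a_t(z)$ is $O(1/t)$ in $C^2(I)$ for each $l$. So, for $t$ beyond some $t_0=t_0(\epsilon)$, we have $r_{t,j}=e^{itx}\varrho_t(z)$ with $\|\varrho_t\|_{C^2(I)}\le\epsilon$. Write

$$
\varrho_t(z)=\varrho_t(d_0^2)+\varrho_t'(d_0^2)(z-d_0^2)+\int_I\varrho_t''(y)(z-y)_+\,dy .
$$

The functions $1$, $z-d_0^2$ and $(z-y)_+$ do not depend on $t$, and they are uniformly bounded and Lipschitz. Minkowski's inequality, Plancherel's identity and (A.4) give $\int_{|t|>t_0}|\Lambda(r_{t,j})|^2\,dt\le C\epsilon^2\mathfrak d^2$.

*Low frequencies.* The functions $e^{itx}z^j$, $|t|\le t_0$, form a compact subset of $C^1([-1,1]\times I)$. By Lemma 4(b), we can choose $\psi_{t,j}$ from a finite list of linear combinations of the statistics $e^{i(t_1W_1+t_2W_2)}$ so that $\|r_{t,j}\|_{C^1}\le\epsilon/\sqrt{t_0}$. By (A.4), $|\Lambda(r_{t,j})|\le C\epsilon\mathfrak d/\sqrt{t_0}$. This completes the proof of (A.5).

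*The estimator.* Let $M_j(t)$ and $M_{*j}(t)$ be the means of $\psi_{t,j}$ under the two pairs. Then

$$
M_0-M_{*0}=(f-f_*)^{\rm ft}+\Lambda(r_{\cdot,0}),\qquad M_1-M_{*1}=(h-h_*)^{\rm ft}+\Lambda(r_{\cdot,1}).
$$

By (A.5), the $M_j$ depend continuously on the parameter, from the distance $\mathfrak d$ to $\|\cdot\|_T$. Combining (A.5) with (A.1),

$$
\mathfrak d^2\le C\sum_{j=0}^1\|M_j-M_{*j}\|_T^2+C\epsilon^2\mathfrak d^2+CT^{-2m}.
$$

Fix $\epsilon$ so that $C\epsilon^2\le1/2$, and move the middle term to the left side.

Let $\overline\psi_j(t)$ be the sample average of $\psi_{t,j}$. Choose $(\check f_X,\check\sigma)$ from a $\mathfrak d$-dense sequence in $\mathcal P_S(d_0)$ so as to minimise $\sum_j\|\overline\psi_j-M_j\|_T^2$ up to $n^{-1}$. At the true parameter, this criterion has expectation $O(T^{2\beta+1}/n)$. The triangle inequality then gives

$$
\mathbb E\big(\|\check f_X-f_X\|^2+\|\check h-h\|^2\big)\le C(T^{2\beta+1}/n+T^{-2m}).
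$$

Take $T=n^{1/(2m+2\beta+1)}$. The bound for $\check\sigma^2$ follows from (A.3). $\square$

### A.6. Optimality of the rates

Below, $1/2$ denotes the uniform density on $[-1,1]$, $\omega\in C_c^\infty(0,1)$ is nonzero, and $\epsilon>0$ is a small constant.

**Proof of Theorem 1(b) and Remark 1.** Let

$$
\delta(x)=\epsilon K^{1/2-m}\sum_{l=0}^Kz_l\,\omega\{(K+1)(x+\tfrac12)-l\}.
$$

There are $K+1$ coefficients, so we can choose them with $\sum z_l^2=1$ and $\int x^\ell\delta(x)\,dx=0$ for $0\le\ell<K$. Then $\delta$ is supported in $[-\frac12,\frac12]$ and $\|\delta\|^2\asymp K^{-2m}$. For small $\epsilon$, both $1/2$ and $1/2+\delta$ belong to $\mathcal F(c,m)$.

Take $\sigma\equiv d$. By (4.2) and Leibniz's rule, $\partial_x^Kk_{x,d}$ has $L_1(\mathbb R^2)$ norm at most $C^K(K!)^\rho$. Taylor's formula in $x$ shows that the two densities of $(W_1,W_2)$ are at $L_1$ distance at most $C^K(K!)^{\rho-1}$. This is $o(1/n)$ if $K=\lceil c_1\log n/\log\log n\rceil$ with $c_1>1/(1-\rho)$. Le Cam's two-point bound [18, Chapter 2] gives a minimax risk of order at least $K^{-2m}$.

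In Remark 1, the conditional density of $(W_1+2,W_2+2)$ is $(x+2)^{-2}\exp\{-(y_1+y_2)/(x+2)\}$ on $(0,\infty)^2$. As an $L_1$-valued function of $x$, it is bounded and analytic on the complex unit disc. The $L_1$ distance is now $O(2^{-K})$, and we take $K=\lceil2\log n\rceil$. $\square$

**A reduction for the polynomial lower bounds.** Let $\pi_0$ and $\pi_1$ be probability measures on the admissible values of $s$, with $\pi_1\le C\pi_0$. Put

$$
p_0=\frac12\int\!\!\int_{-1}^1k_{x,s}\,dx\,\pi_0(ds),\qquad q_\delta=\int\!\!\int\delta(x)k_{x,s}\,dx\,\pi_1(ds).
$$

Suppose that, for all $\delta\in C_c^\infty(-\frac12,\frac12)$,

$$
\int q_\delta^2/p_0\le C\|\delta\|_{-\gamma}^2,\qquad\text{where }\ \|\delta\|_{-\gamma}^2=\int|\delta^{\rm ft}(t)|^2(1+|t|)^{-2\gamma}\,dt. \tag{A.6}
$$

Choose $\omega$ with vanishing moments of orders $0,\dots,\lceil\gamma\rceil$. Let $K=\lceil n^{1/(2m+2\gamma+1)}\rceil$ and $\delta_l(x)=\epsilon K^{-m}\omega\{K(x+\frac12)-l\}$ for $0\le l<K$. Rescaling gives $\|\delta_l\|_{-\gamma}^2\le C\epsilon^2K^{-2m-2\gamma-1}$. For $\theta\in\{0,1\}^K$, give $(x,s)$ the law

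$$
\nu_\theta(dx,ds)=\tfrac12\,dx\,\pi_0(ds)+\sum_l\theta_l\delta_l(x)\,dx\,\pi_1(ds).
$$

For small $\epsilon$, we have $\nu_\theta\ge\nu_0/2$, and the first marginal $f_\theta=1/2+\sum_l\theta_l\delta_l$ belongs to $\mathcal F(c,m)$.

By (A.6), changing one coordinate of $\theta$ changes the law of $(W_1,W_2)$ by at most $C\epsilon^2/n$ in $\chi^2$ divergence. For small $\epsilon$, the corresponding laws of the whole sample are within $1/4$ in total variation. Assouad's lemma [18, Theorem 2.12] shows that, whenever these distances are at most $1/2$, every estimator satisfies

$$
\max_\theta\mathbb E_\theta\|\hat f-f_\theta\|^2\ge C^{-1}\sum_l\|\delta_l\|^2\asymp r_n(\gamma). \tag{A.7}
$$

In each case it remains to check (A.6) and to realise the $\nu_\theta$, at least approximately, within the model.

**Proof of Theorems 2(b) and 4(b).** The symmetric gamma density is a multiple of $|u|^{\kappa-1/2}K_{\kappa-1/2}(|u|)$, with $K_{\kappa-1/2}$ the modified Bessel function. It decreases in $|u|$, and the expansion of that function at infinity shows that it satisfies (5.2). So in both theorems (5.2) holds and $|\phi_U(t)|\le C(1+|t|)^{-\beta}$, with $\beta>1/2$.

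Let $\pi_0=\pi_1$ be the point mass at $d$. Then $\nu_\theta$ corresponds to the pair $(f_\theta,d)$, which lies in $\mathcal P_S(d_0)$ for small $\epsilon$. We check (A.6) with $\gamma=\beta$.

Let $k$ be the density of $dU$. Take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ near zero. Put $k_0=\chi k$, $k_1=(1-\chi)k$ and $\bar k=k_1+\chi$. By (5.2), $\bar k$ is positive and integrable, $\bar k\le Ck$, $|\bar k'|\le C\bar k$, and each derivative of $k_1$ is $O(\bar k)$. Hence $\bar k(w-x)\asymp\bar k(w)$ for $|x|\le1$, and

$$
p_0(w_1,w_2)\ge C^{-1}\bar k(w_1)\bar k(w_2).
$$

Also $k_0^{\rm ft}=(2\pi)^{-1}\chi^{\rm ft}*k^{\rm ft}=O\{(1+|t|)^{-\beta}\}$.

Split $q_\delta$ into the four terms $q_{jl}=\int\delta(x)k_j(w_1-x)k_l(w_2-x)\,dx$, $j,l\in\{0,1\}$. By Sobolev duality, for every smooth $\zeta$,

$$
\|\delta\zeta\|_{-\beta}+\Big|\int\delta\zeta\Big|\le C\|\zeta\|_{C^{\lceil\beta\rceil}[-1,1]}\|\delta\|_{-\beta}.
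$$

This and Plancherel's identity give the following bounds.

- We have $|q_{11}|\le C\bar k(w_1)\bar k(w_2)\|\delta\|_{-\beta}$.
- The term $q_{01}$ vanishes unless $w_1$ lies in a fixed bounded set, and $\int q_{01}^2\,dw_1\le C\bar k(w_2)^2\|\delta\|_{-\beta}^2$. The term $q_{10}$ is symmetric.
- The term $q_{00}$ has support in a fixed bounded set and, because $2\beta>1$,

$$
\int q_{00}^2\le C\iint|\delta^{\rm ft}(t)|^2(1+|u|)^{-2\beta}(1+|t-u|)^{-2\beta}\,du\,dt\le C\|\delta\|_{-\beta}^2.
$$

Together with the lower bound on $p_0$, these prove (A.6). $\square$

**Proof of Theorem 3(b) and of the lower bound in (c).** Let $\gamma=\beta_1+\beta_2$. Take $\pi_0$ uniform on $[d_0,d]$, and let $\pi_1$ have a smooth density with compact support in $(d_0,d)$.

*Step 1: the denominator.* Every $q_\delta$ vanishes outside the compact set

$$
\{(w_1,w_2):\ w_1,w_2\in[x+as,x+bs]\text{ for some }|x|\le\tfrac12,\ s\in\operatorname{supp}\pi_1\}.
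$$

Since $a<0<b$, a slight increase of $s$ puts both $w_j$ in the interior of the interval. So $p_0>0$ on this set. By Fatou's lemma $p_0$ is lower semicontinuous, and it is therefore bounded away from zero there. By Plancherel's identity, (A.6) will follow from

$$
\int\Big|\int\phi_U(su)\phi_U\{s(t-u)\}\,\pi_1(ds)\Big|^2du\le C(1+|t|)^{-2\gamma}. \tag{A.8}
$$

*Step 2: proof of (A.8).* For $\mu>0$ and $\chi\in C_c^\infty(\mathbb R)$, we have $\int_0^\infty v^{\mu-1}\chi(v)e^{itv}\,dv=O\{(1+|t|)^{-\mu}\}$. To see this, split the integral smoothly at $v=1/|t|$ and integrate the outer part by parts repeatedly. Applying a partition of unity to (3.11), we obtain

$$
\phi_U(t)=e^{iat}A_1(t)+e^{ibt}A_2(t),\qquad|A_j^{(k)}(t)|\le C_k(1+|t|)^{-\beta_j-k}\quad(k\ge0).
$$

The inner integral in (A.8) splits into four terms. In each, we integrate by parts $M$ times in $s$, with $M>\gamma+1$.

The term with two factors $A_1$ has phase $sat$. It is bounded by

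$$
C(1+|t|)^{-M}(1+|u|)^{-\beta_1}(1+|t-u|)^{-\beta_1}.
$$

As $4\beta_1>1$, the Cauchy–Schwarz inequality shows that its square has integral $O\{(1+|t|)^{-2M}\}$ in $u$. The term with two factors $A_2$ is treated in the same way.

The term with $A_1(su)A_2\{s(t-u)\}$ has phase $s(a-b)(u-u_0)$, where $u_0=bt/(b-a)$. Since $|u_0|\asymp|t-u_0|\asymp|t|$, it is bounded by

$$
C(1+|u-u_0|)^{-M}(1+|u|)^{-\beta_1}(1+|t-u|)^{-\beta_2}\le C(1+|u-u_0|)^{\gamma-M}(1+|t|)^{-\gamma}.
$$

The fourth term is symmetric. This proves (A.8), and hence (A.6).

*Step 3: returning to the model.* Under $\nu_\theta$ the scale is random given $x$, so we approximate it by a rapidly oscillating function. Let $\mathcal Q_\theta(\cdot\mid x)$ be the conditional quantile function of $s$ given $x$. It is jointly continuous, because the conditional density is continuous and bounded away from zero on $[d_0,d]$. Put

$$
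\sigma_{\theta,M}(x)=\mathcal Q_\theta(Mx-\lfloor Mx\rfloor\mid x).
$$

If $X\sim f_\theta$ and $M\to\infty$, then $(X,MX-\lfloor MX\rfloor)$ converges in law to $X$ paired with an independent uniform variable. Thus $(X,\sigma_{\theta,M}(X))$ converges in law to $\nu_\theta$. By mollification, we may take the $\sigma_{\theta,M}$ infinitely differentiable, with values in $[d_0,d]$, and keep this convergence.

The map $(x,s)\mapsto k_{x,s}$ is continuous from a compact rectangle into $L_1(\mathbb R^2)$. Weak convergence of the mixing laws therefore implies $L_1$ convergence of the densities of $(W_1,W_2)$. For fixed $n$ there are finitely many $\theta$. For large $M$, the laws of the sample under neighbouring pairs $(f_\theta,\sigma_{\theta,M})\in\mathcal P(d_0)$ are consequently within $1/2$ in total variation. Now (A.7) proves (b).

Finally, uniform errors have $\beta_1=\beta_2=1$, and $\mathcal P(d/2)\subset\mathcal P(0)$. This gives the lower bound in (c). $\square$
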